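\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Exact rates of convergence of asymptotically chi-square distributed
statistics for test functions of low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth a test function must be for a chi-square approximation
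with $k$ degrees of freedom to be accurate to order $n^{-1}$. For smooth
functions of a mean of $n$ independent random vectors with bounded fourth
moments, we obtain Wasserstein bounds of order $n^{-1/2}$, $n^{-3/4}$,
$n^{-1}\sqrt{\log n}$ and $n^{-1}$ for $k=1$, $k=2$, $k=3$ and $k\geq4$
respectively, together with the corresponding bounds for every H\"older class
between one and two derivatives. Friedman's statistic attains all of these
rates. For $k=3$, a condition on the cubic part of the statistic removes the
logarithm. As a result we find the exact rate for the power divergence
statistics with any real index $\lambda\neq1$ and any number $r$ of cells. In
the Wasserstein distance it is $n^{-1}$ if and only if $r\geq4$, whereas
Pearson's statistic with four equiprobable cells converges at the slower rate
$n^{-1}\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

This paper concerns the error $|\E h(S)-\E h(Y_k)|$, where $S$ is a statistic
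based on $n$ independent trials and $Y_k\sim\chi^2_{(k)}$ is its limit. Gaunt
and Reinert \cite{gr16} showed that this error is $O(n^{-1})$ when $S$ is an
even, or nearly even, function of a standardised sum and $h$ has six bounded
derivatives. They applied their bounds to Friedman's statistic and to part of
the power divergence family. We have two aims. The first is to reduce the
smoothness of $h$ to the minimum possible, for every $k$ and under four moments
only. It turns out that Lipschitz functions suffice from four degrees of
freedom onwards, and that four cannot in general be lowered. The second is to
find the exact order of the error for the classical statistics. The delicate
cases are those with two, three or four degrees of freedom.

\subsection{Chi-square statistics for rankings and classifications}

\subsubsection{Friedman's statistic}

Under the hypothesis of no treatment effect, the rankings
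$\pi_1,\ldots,\pi_n$ of $r\geq2$ treatments in $n$ trials are independent
uniform permutations. Friedman's statistic \cite{friedman} is
\[
F_r=\frac{12}{nr(r+1)}\sum_{j=1}^r
\bigg(\sum_{i=1}^n\Big(\pi_i(j)-\frac{r+1}{2}\Big)\bigg)^2 ,
\]
and its limit law is $\chi^2_{(r-1)}$.

\subsubsection{Pearson's statistic and the power divergence family}

Let $(U_1,\ldots,U_r)$ be multinomial with $n$ trials and positive cell
probabilities $p_1,\ldots,p_r$. The statistics of Cressie and Read \cite{cr} are
\[
T_\lambda=\frac{2}{\lambda(\lambda+1)}\sum_{j=1}^rU_j
\bigg[\Big(\frac{U_j}{np_j}\Big)^\lambda-1\bigg],\qquad\lambda\in\R,
\]
defined by continuity at $\lambda=0,-1$. They too have the limit law
$\chi^2_{(r-1)}$. Pearson's statistic is $T_1$ and the likelihood ratio
statistic is $T_0$. For $\lambda\leq-1$ an empty cell makes $T_\lambda$
infinite. On this event, which has exponentially small probability, we then set
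$T_\lambda=0$.

\subsubsection{Rates of convergence}

For $1\leq s\leq2$ let $d_s(S,Y)=\sup_h|\E h(S)-\E h(Y)|$, where $h:\R\to\R$
runs over the $1$-Lipschitz functions which, if $s>1$, also satisfy
$|h'(x)-h'(y)|\leq|x-y|^{s-1}$. Thus $d_1$ is the Wasserstein distance.

The $O(n^{-1})$ bounds of \cite{gr16} use four derivatives of $h$ for $F_r$.
For $T_\lambda$ they use six, and $\lambda$ must be a positive integer or
exceed $5$; the rate was conjectured there for all real $\lambda$. Bounds with
five derivatives were given in \cite{gpr} for $\lambda=1$ and in \cite{g22} for
$\lambda>-1$. For $F_r$, a bound of order $r/n$ with three derivatives was
obtained in \cite{gr23}. The $O(n^{-1})$ bounds of \cite{gs2} for the
multivariate delta method use four or six derivatives. When $r=2$ the problem
is one-dimensional, and bounds of order $n^{-1/2}$ for $d_1$ and $n^{-1}$ for
$d_2$ are available \cite{gr23,gs1}. That two derivatives should give the rate
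$n^{-1}$ in any dimension is also indicated by the expansions of G\"otze and
Hipp \cite{gh}. Our interest is in $s<2$.

In the Kolmogorov distance, the rate $n^{-1}$ holds for quadratic forms in at
least five variables \cite{gz}, and for $T_1$ and $F_r$ with $r\geq6$
\cite{gu,pu}. For $r\leq5$ the bounds in \cite{gu,pu} are $O(n^{-1+1/r})$. For
general $\lambda$, the bounds of \cite{azu,as} have exponents $50/73$ (up to a
logarithm), $19/25$ and $13/16$ for $r=3,4,5$, and an exponent below $1$ for
every $r$. Integrating these bounds does not give the Wasserstein rates below
for any $r\geq3$.

Put
\[
\Delta_n(k,s)=n^{-1}+n^{-(2s+k-1)/4}.
\]
Theorem \ref{main} bounds $d_s$ by a multiple of $\Delta_n(k,s)$ for a general
class of statistics, with an extra factor $\sqrt{\log n}$ when $(k,s)=(3,1)$.
Theorem \ref{nolog} gives a condition under which this factor is absent. The
bounds are attained. In particular, the exact orders of the Wasserstein
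distance are as follows.
\[
\begin{array}{l|cccc}
 & r=2 & r=3 & r=4 & r\geq5\\ \hline
F_r & n^{-1/2} & n^{-3/4} & n^{-1}\sqrt{\log n} & n^{-1}\\
T_\lambda,\ \lambda\neq1 & n^{-1/2} & n^{-3/4} & n^{-1} & n^{-1}
\end{array}
\]
Unlike the general bounds of \cite{gr16}, ours are confined to chi-square
limits, and the constants are not explicit.

\subsection{Elements of the method}

We use Fourier analysis in place of Stein's method. Write the statistic as
$g(W)$, where $W$ is a standardised sum. Frequencies of $W$ below a small
multiple of $\sqrt n$ are handled by an Edgeworth expansion, whose first term
drops out by parity, as in \cite{gr16}. For the rest we need a sharp mean square
bound, over $T\leq t\leq2T$, for a weighted characteristic function of $g(W)$.
We cut space into cubes on which $tg$ is essentially quadratic, and use the
near orthogonality of cubes on which $g$ takes different values. The
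contribution of one cube is bounded by a count of nearly parallel pairs of
integer vectors in a thin slab. The thinness of the slab exactly compensates
for the loss in summing over the cubes.

Several ingredients are borrowed. Symmetrisation in the manner of Weyl was
brought to these problems by G\"otze \cite{g79}. The reduction of general sums
to Rademacher sums, and then to theta series, follows ideas of Bentkus and
G\"otze \cite{bg} and G\"otze and Zaitsev \cite{gz}. Localising until a phase is
nearly polynomial is familiar from exponential sums; see \cite{bi}. Our rates
parallel the mean square bounds for lattice points in convex bodies of Iosevich,
Sawyer and Seeger \cite{iss}, and the logarithm in dimension three goes back to
Jarn\'ik \cite{jarnik}. The oscillating test functions in Lemma \ref{lower} are
suggested by Hardy's lower bound in the circle problem \cite{hardy}.

\subsection{Outline of the paper}

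Section 2.1 contains the mean square estimate and Section 2.2 the general
approximation theorem. Three degrees of freedom are studied further in Section
2.3, and lower bounds are proved in Section 2.4. Section 3 treats the Friedman,
Pearson and power divergence statistics in turn.

\section{General bounds for the distance between $g(W)$ and the chi-square
distribution}

\subsection{Preliminary lemmas}

Let $1\leq k\leq d$ and write $x=(x',x'')\in\R^k\times\R^{d-k}$. Throughout,
\[
N=\sqrt n,\qquad W=N^{-1}(X_1+\cdots+X_n),\qquad g(w)=nG(w/N),
\]
and we assume the following.
\begin{itemize}
\item[(A)] The $X_i$ are independent mean zero random vectors in $\R^d$ with
$\E|X_i|^4\leq\beta$, and $W$ has identity covariance matrix.
\item[(B)] The function $G:\R^d\to\R$ is measurable and satisfies
$|G(x)|\leq C|x|^2$. Near the origin it is $C^\infty$, with
$G(x)=|x'|^2+O(|x|^3)$.
\end{itemize}
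The $X_i$ need not be identically distributed, and their coordinates may be
dependent. The case $k<d$ arises with composite hypotheses.

The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O$, depend
only on $d,\beta,G$ and on auxiliary fixed parameters such as the order of a
derivative. We take $n$ large. A quantity is \emph{negligible} if it is
$O(n^{-\ell})$ for every $\ell$. We write
$\hat u(\xi)=\int u(x)e^{-\ii\xi\cdot x}\dd x$.

Let $\tilde X_i=X_i\mathbf 1(|X_i|\leq N)$ and
$\tilde W=N^{-1}\sum_i\tilde X_i$. By (A),
\begin{equation}\label{trunc}
\E\tilde W=O(n^{-1}),\qquad \mathrm{Cov}(\tilde W)=I+O(n^{-1}),\qquad
\E|\tilde X_i|^j\leq\beta N^{j-4}\quad(j\geq4).
\end{equation}
By Rosenthal's inequality, each moment of $|\tilde W|$ is $O(1)$.

Call a random vector \emph{regular} if it has the form
\begin{equation}\label{reg}
V=v+N^{-1}\sum_{l=1}^{n_0}B_l\epsilon_l,\qquad n_0\asymp n,\qquad
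\|B_l\|+\|B_l^{-1}\|\lesssim1,
\end{equation}
where the centre $v$ and the $d\times d$ matrices $B_l$ are non-random and the
$\epsilon_l$ are independent and uniform on $\{-1,1\}^d$.

\begin{lemma}\label{mix}
There are a $\sigma$-field $\mathcal F$ and an event in $\mathcal F$ of
probability $1-O(e^{-cn})$ on which $\tilde W$ is regular given $\mathcal F$.
Each moment of its centre, restricted to this event, is $O(1)$.
\end{lemma}

\begin{proof}
Realise $\tilde X_i$ as $y_i\pm z_i$ with an independent fair sign, where $y_i$
and $z_i$ are half the sum and half the difference of two independent copies of
$\tilde X_i$. With $b^2=8\beta$, every unit vector $u$ satisfies
\[
\frac7{16}\leq\frac1n\sum_i\E(u\cdot z_i)^2\leq\frac18+\frac14+
\frac{b^2}{n}\sum_i\Pp\big(|z_i|\leq b,\ |u\cdot z_i|\geq\tfrac12\big).
\]
Apply Hoeffding's inequality at each point of a $(4b)^{-1}$-net of the sphere.
With probability $1-O(e^{-cn})$, for every unit vector $u$ there are at least
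$cn$ indices with $|z_i|\leq b$ and $|u\cdot z_i|\geq1/4$. We can then select
$\lfloor cn/d\rfloor$ disjoint $d$-tuples of such vectors, taking $u$ at each
step orthogonal to the vectors already in the current tuple. Each tuple forms a
matrix $B_l$ with $|\det B_l|\geq4^{-d}$. Let $\mathcal F$ be generated by all
the $(y_i,z_i)$ and the signs of the unselected indices. The centre is the
difference of $\tilde W$ and a Rademacher sum, and both have bounded moments.
\end{proof}

The next lemma compares a regular vector with a lattice. Let
$\omega(y)=(1+|y|^2)^{-2d}$.

\begin{lemma}\label{compare}
Let $V$ be as in \eqref{reg}.

(i) Let $0<\rho\leq1$, and let $u$ be a smooth function supported in a ball of
radius $O(\rho)$, whose derivatives of order $j$ are $O(\rho^{-j})$ for
$0\leq j\leq4d$. Then, for all $\zeta\in\R^d$,
\[
|\E u(V)e^{\ii\zeta\cdot V}|\lesssim\frac{\rho^d}{n_0}\sum_{l}\sum_{m\in\Z^d}
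\omega\big(\rho(\zeta-\pi NB_l^{-\top}m)\big).
\]

(ii) If $\Psi\geq0$ is continuous and integrable, and $\hat\Psi\geq0$ is
integrable, then
\[
\E\Psi(V)\lesssim\frac{N^{-d}}{n_0}\sum_l\sum_{j\in\Z^d}\Psi(2B_lj/N).
\]
\end{lemma}

\begin{proof}
We have $|\cos y|\leq\exp(-\frac12\dist(y,\pi\Z)^2)$. The inequality between
geometric and arithmetic means therefore gives
\[
|\E e^{\ii\xi\cdot V}|\leq\frac1{n_0}\sum_l
\exp\Big(-\frac{n_0}2\dist(B_l^\top\xi/N,\pi\Z^d)^2\Big)
\leq\frac1{n_0}\sum_l\sum_{m\in\Z^d}e^{-c|\xi-\pi NB_l^{-\top}m|^2}.
\]
Part (i) follows by Fourier inversion, since
$|\hat u(\xi)|\lesssim\rho^d\omega(\rho\xi)$ and
$\omega(\rho(y+z))\lesssim\omega(\rho y)(1+|z|)^{4d}$. By Poisson summation,
the last sum over $m$ equals
\[
C|\det B_l|N^{-d}\sum_{j\in\Z^d}e^{-|B_lj|^2/(cn)}e^{2\ii\xi\cdot B_lj/N}.
\]
Integrating against $\hat\Psi\geq0$ gives (ii).
\end{proof}

We need two facts about integer points.
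\begin{itemize}
\item[(F1)] If $\mathcal B\subset\R^e$ is a symmetric convex body and $b\geq1$,
then $\#(b\mathcal B\cap\Z^e)\lesssim b^e\#(\mathcal B\cap\Z^e)$.
\item[(F2)] Consider a tube of length $\ell$ and radius $b$, by which we mean
the points $y\in\R^k$ with $|y|\leq\ell$ that lie within distance $b$ of a given
line through the origin. Either it contains $O(\ell b(1+b)^k)$ non-zero integer
points, or these points are all multiples of one primitive vector $j_0$, and so
number at most $2\ell/|j_0|$.
\end{itemize}
For (F1), cover $b\mathcal B$ by $O(b^e)$ translates of $\mathcal B/2$ and take
differences within each. For (F2), suppose that the integer points span a
subspace of dimension $e\geq2$. The section of the tube by this subspace has
volume $O(\ell b^{e-1})$, and the integer points of the subspace form a lattice
of determinant at least $1$. Blichfeldt's inequality \cite{blich} states that a
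convex body in $\R^e$ whose lattice points do not lie in a hyperplane contains
at most $e!\,\mathrm{vol}/\!\det+e$ of them. As $e!\,\mathrm{vol}/\!\det\geq1$
in that case, (F2) follows.

\begin{lemma}\label{count}
Let $A$ be a $k\times k$ matrix with $\|A\|+\|A^{-1}\|\lesssim1$, and let $u$ be
a unit vector. Let $a,\sigma\in(0,1]$, $L\geq1$, $J=aL$ and
\[
\cN(\alpha)=\#\{(j,m)\in\Z^k\times\Z^k:\ |j|\leq L,\ |u\cdot j|\leq\sigma L,\
|\alpha Aj-m|\leq1/L\}.
\]
Then
\[
L\int_{a/2}^{6a}\cN(\alpha)\dd\alpha\lesssim
\begin{cases}
J^{1-k},&J\leq1,\\
J\log(2J),&J\geq1,\ k\leq2,\\
\sigma J^{k-1}+J^{k-2}\log(2J),&J\geq1,\ k\geq3.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $J\leq1$ there are $O(1)$ choices of $m$, and each confines $j$ to a ball of
radius $O(1/J)$. This gives the first bound.

Let $J\geq1$. By (F1) we may replace the tolerance $1/L$ by $c_0/L$, for a small
constant $c_0$. Then $m=0$ forces $j=0$, which contributes $O(J)$. Call $(j,m)$
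a solution if $m\neq0$ and it is counted for some $\alpha\in[a/2,6a]$. A
solution has $|m|\asymp a|j|$, and is counted on a set of $\alpha$ of measure
$O(1/(L|j|))$. So we must bound $\sum_mw(m)$, where
\[
w(m)=\frac a{|m|}\#\{j:(j,m)\text{ is a solution}\}.
\]
For a unit vector $v$ put
\[
\cK(v)=\{y\in\Z^k\setminus\{0\}:|y|\leq CJ,\ |v\cdot y|\leq C(\sigma J+1)\}.
\]
If $w(m)>0$ then $m\in\cK(\tilde u)$, where $\tilde u$ is the direction of
$A^{-\top}u$. The corresponding vectors $j$ lie in a tube about $\R A^{-1}m$ of
length $O(|m|/a)$ and radius $O(1/J)$. In the first case of (F2) we get
$w(m)\lesssim1/J$, and these $m$ contribute
$O(\#\cK(\tilde u)/J)=O(\sigma J^{k-1}+J^{k-2})$.

For each remaining $m$ with $w(m)>0$ we have a primitive vector $j_0$ with
$w(m)\lesssim1/|j_0|$. Write $m=im_0$ with $i\geq1$ and $m_0$ primitive. Then
$j_0$ determines $m_0$ up to sign. Indeed, two integer vectors of length $O(L)$
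within distance $c_0/L$ of the line $\R Aj_0$ span a parallelogram of area
$O(c_0)<1$, and hence are parallel.

If $|m_0|\leq|j_0|$, use $w(m)\lesssim1/|m_0|$ and $im_0\in\cK(\tilde u)$. If
$|j_0|<|m_0|$, take a solution $(j,m)$. The vector $ij_0$ is parallel to $j$
and $|ij_0|<|m|\lesssim a|j|$, so $ij_0\in\cK(u)$. Moreover, the map
$m\mapsto(i,j_0)$ is at most two-to-one. Hence the remaining $m$ contribute at
most a constant times
\[
\sup_v\sum_{1\leq i\leq CJ}\ \sum_{y\in\Z^k:\,iy\in\cK(v)}\frac1{|y|}.
\]
For $k\leq2$ the inner sum is $O(J/i)$. For $k\geq3$ it has
$O(b^{k-1}(\sigma J/i+1))$ terms with $b\leq|y|\leq2b$, and so it is
$O((J/i)^{k-2}(\sigma J/i+1))$. Summation over $i$ gives the stated bounds.
\end{proof}

We come to the mean square estimate. For $T\geq1$ write
$\|f\|_T^2=\int_T^{2T}|f(t)|^2\dd t$ and
\[
\mathcal I(T)=\begin{cases}
T^{1-k},&T\leq N,\\
N^{1-k}(T/N)^{3/2},&T>N,\ k\leq2,\\
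\min\{(T/n)^{k-1},\,T/n\},&T>N,\ k\geq3.
\end{cases}
\]
Given $1\leq R\leq N^{1/10}$, the notation $x\ll y$ will mean
$x\lesssim R^{C_d}y$, where the exponent $C_d$ depends only on $d$. For
$|w|\lesssim R$, assumption (B) gives
\begin{equation}\label{gder}
g(w)=|w'|^2+O(R^3/N),\qquad\nabla^jg(w)=O(1/N)\quad(j\geq3).
\end{equation}

\begin{lemma}\label{ms}
Let $V$ be regular. Let $\eta\geq0$ be smooth and supported in $\{|w|\leq2R\}$,
with derivatives of orders $0,\ldots,4d$ that are $O(1)$. Then
$f(t)=\E\eta(V)e^{\ii tg(V)}$ satisfies $\|f\|_T^2\ll\mathcal I(T)$ for all
$T\geq1$, uniformly in the centre of $V$.
\end{lemma}

\begin{proof}
Until Step 4 suppose that $T\leq n$, and set
\[
\rho=\min\{1,(N/T)^{1/3}\},\qquad L=\rho N,\qquad a=T/n,\qquad J=aL.
\]
Thus $\rho\geq N^{-1/3}$. Also $J=T/N$ if $T\leq N$, and $J=\rho^{-2}$ if
$T\geq N$. Since $\mathcal I(T)\geq N^{1-k}$, we omit negligible terms.

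\emph{Step 1: localisation.} Using a partition of unity, write
$\eta=\sum_x\eta_x$, where $x$ runs over the points of $\rho\Z^d$ with
$|x|\lesssim R$. Here $\eta_x\geq0$ is supported within distance $O(\rho)$ of
$x$, and its derivatives of order $j\leq4d$ are $O(\rho^{-j})$. Correspondingly
$f=\sum_xf_x$. Fix a smooth $\upsilon\geq0$ supported in $[1/2,4]$ and equal to
$1$ on $[1,2]$. If $V_*$ is an independent copy of $V$, then
\begin{equation}\label{inner}
\langle f_x,f_y\rangle:=\int\upsilon(t/T)f_x\overline{f_y}\dd t
=\E\big[\eta_x(V)\eta_y(V_*)\,T\hat\upsilon\big(T(g(V_*)-g(V))\big)\big].
\end{equation}
The event $|g(V)-g(V_*)|>CR^2\rho^2$ contributes negligibly. Indeed, for
$T\leq N$ the integrand vanishes there, and otherwise $T\rho^2\geq N$. Off this
event, \eqref{gder} gives
\begin{equation}\label{level}
\big||V'|^2-|V_*'|^2\big|\lesssim R^3\rho^2
\end{equation}
wherever the integrand is non-zero. So $\langle f_x,f_y\rangle$ is negligible
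unless $\big||x'|-|y'|\big|\ll\rho$. For each $x$ this leaves $\ll\rho^{1-d}$
choices of $y$, and hence
\begin{equation}\label{orth}
\|f\|_T^2\ll\rho^{1-d}\sum_x\langle f_x,f_x\rangle.
\end{equation}

\emph{Step 2: reduction to a count.} Put $M=(V+V_*)/2$ and $H=(V-V_*)/2$. If $V$
and $V_*$ lie in the support of $\eta_x$, then $|H|\lesssim\rho$ and
$|V'|^2-|V_*'|^2=4x'\cdot H'+O(\rho^2)$. By \eqref{level}, when $y=x$ we may
insert in \eqref{inner} the indicator of
\begin{equation}\label{slab}
|H|\leq\Lambda\rho,\qquad|x'\cdot H'|\leq\Lambda\rho^2,
\qquad\text{where }\Lambda=CR^3.
\end{equation}
Let $\epsilon_l^*$ be the sign vectors of $V_*$. Condition on the two sets
$\{l:\epsilon_l^*=\epsilon_l\}$ and $\{l:\epsilon_l^*=-\epsilon_l\}$, and on
$(\epsilon_l,\epsilon_l^*)$ for all other $l$. Then $M$ and $H$ are independent.
Apart from an event of exponentially small probability, both are regular, with
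matrices taken from among the $B_l$.

Let $A_x=\nabla^2g(x)$. For fixed $H$ and $t\in[T/2,4T]$, the quantity to be
averaged over $M$ is $u(M)e^{2\ii tM\cdot A_xH}$, where
\[
u(y)=\eta_x(y+H)\eta_x(y-H)
\exp\big(\ii t\{g(y+H)-g(y-H)-2y\cdot A_xH\}\big).
\]
On the support of $u$, the gradient of the phase is
\[
t\int_{-1}^1\big(\nabla^2g(y+bH)-A_x\big)H\dd b=O(T\rho^2/N)=O(\rho^{-1}),
\]
and its higher derivatives are $O(T\rho/N)=O(\rho^{-2})$. Thus Lemma
\ref{compare}(i) applies. Multiplying by the indicator of \eqref{slab}, we get
the bound $C\rho^d$ times an average, over $B$ among the $B_l$, of
\[
\Psi(H)=\exp\Big(-\frac{|H|^2}{\Lambda^2\rho^2}
-\frac{(x'\cdot H')^2}{\Lambda^2\rho^4}\Big)
\sum_{m\in\Z^d}\omega\big(\rho(2tA_xH-\pi NB^{-\top}m)\big).
\]
Now $\omega$ is a mixture of centred Gaussian functions, so its periodisation
has non-negative, summable Fourier coefficients. Therefore $\hat\Psi$ is
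non-negative and integrable. Lemma \ref{compare}(ii) bounds the conditional
expectation of $\Psi(H)$ by $CN^{-d}$ times an average over $\tilde B$ of
$\sum_j\Psi(2\tilde Bj/N)$.

Put $\alpha=4t/(\pi n)\in[a/2,6a]$, and let $\cN_x(\alpha)$ be the number of
$(j,m)\in\Z^{2d}$ such that
\begin{equation}\label{body}
|j|\leq L,\qquad|x'\cdot(\tilde Bj)'|\leq\rho L,\qquad
|\alpha B^\top A_x\tilde Bj-m|\leq1/L.
\end{equation}
The $(j,m)$ term of $\sum_j\Psi(2\tilde Bj/N)$ is $\ll(1+\|(j,m)\|)^{-4d}$, for
the norm whose unit ball is \eqref{body}. By (F1) the sum is
$\ll\cN_x(\alpha)$. The averages over $B$ and $\tilde B$ do not depend on $x$
or $t$, so \eqref{orth} yields
\begin{equation}\label{key}
\|f\|_T^2\ll\rho^{-k}N^{1-k}\max_{B,\tilde B}\cS,\qquad
\cS=\rho^d\sum_xL^{k-d+1}\int_{a/2}^{6a}\cN_x(\alpha)\dd\alpha.
\end{equation}

\emph{Step 3: counting.} By the Cauchy--Binet formula, we may permute the
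columns of $B$ and $\tilde B$ so that their leading $k\times k$ blocks $B_0$ and
$\tilde B_0$ have bounded inverses. The leading block of $B^\top A_x\tilde B$ is
then $A=2B_0^\top\tilde B_0+O(R/N)$, which also has bounded inverse. In
\eqref{body}, $j$ determines $m$. Fix $j''$, which can be done in $O(L^{d-k})$
ways, take differences of solutions and keep the first $k$ coordinates. With
(F1), this gives $\cN_x(\alpha)\lesssim L^{d-k}\cN(\alpha)$. Here $\cN$ is as in
Lemma \ref{count}, with $u$ parallel to $\tilde B_0^\top x'$ and
$\sigma=\sigma_x=\min\{1,\rho/|x'|\}$.

For $T\leq N$ we obtain $\cS\ll(T/N)^{1-k}$. For $T\geq N$ and $k\leq2$ we
obtain $\rho^{-k}\cS\ll\rho^{-4}\log(2/\rho)\lesssim(T/N)^{3/2}$. For $T\geq N$
and $k\geq3$ we use $\rho^d\sum_x\sigma_x\ll\rho$ and
$J^{-1}\log(2J)\lesssim\rho$ to get
$\rho^{-k}\cS\ll\rho^{1-k}J^{k-1}=(T/N)^{k-1}$. In each case \eqref{key} is the
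required bound.

\emph{Step 4: $T>n$.} As $\eta\geq0$, the function $|f|^2$ is the Fourier
transform of a positive measure. The transform of $(1-|t|/n)_+$ is non-negative.
Hence, for every $t_0$,
\[
\int(1-|t-t_0|/n)_+|f|^2\dd t\leq\int(1-|t|/n)_+|f|^2\dd t
\ll1+\sum_{1\leq2^j\leq n}\mathcal I(2^j)\lesssim\mathcal I(n).
\]
It follows that $\|f\|_T^2\ll(T/n)\mathcal I(n)\leq\mathcal I(T)$.
\end{proof}

\subsection{An approximation theorem for all degrees of freedom}

Let $\mu$ be the law of $\tilde W$. For a small constant $\delta>0$, fix a real
even Schwartz function $\kappa$ with $\hat\kappa(\xi)=1$ for $|\xi|\leq\delta$
and $\hat\kappa(\xi)=0$ for $|\xi|\geq2\delta$. Put $\kappa_N(w)=N^d\kappa(Nw)$
and $\mu_0=\mu*\kappa_N$. We first deal with this low frequency part of $\mu$.

\begin{lemma}\label{low}
Let $h$ be a test function for $d_s$. Then
$|\int h(g)\dd\mu_0-\E h(Y_k)|$ is $O(n^{-1})$ if $k\geq2$, and $O(n^{-s/2})$ if
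$k=1$.
\end{lemma}

\begin{proof}
We may take $h(0)=0$. By \eqref{trunc}, on a fixed neighbourhood of the origin
the logarithm of the characteristic function of $\tilde X_i$ has derivatives of
order $j\geq4$ that are $O(N^{j-4})$. Taylor's formula then gives, for
$|\xi|\leq2\delta N$,
\[
\E e^{\ii\xi\cdot\tilde W}=\exp\big(-|\xi|^2/2+\ii q(\xi)/N+E(\xi)\big).
\]
Here $q$ is a real cubic form with bounded coefficients, and $E$ and each of its
derivatives are $O(n^{-1}(1+|\xi|)^4)$. Choose $\delta$ so that
$|E(\xi)|\leq1+|\xi|^2/4$. Then
\[
\hat\kappa(\xi/N)\,\E e^{\ii\xi\cdot\tilde W}-e^{-|\xi|^2/2}(1+\ii q(\xi)/N)
\]
and each of its derivatives are $O(n^{-1}e^{-|\xi|^2/8})$ on $\R^d$. By
inversion, $\mu_0$ has density
\begin{equation}\label{dens}
\phi(w)(1+P(w)/N)+O\big(n^{-1}(1+|w|)^{-d-3}\big),
\end{equation}
where $\phi$ is the density of a standard normal vector $Z$ and $P$ is an odd
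cubic polynomial with bounded coefficients. The remainder contributes
$O(n^{-1})$.

The Morse lemma with parameters \cite[Appendix C.6]{horm} gives a local
diffeomorphism $\Phi$ with $\Phi(0)=0$, $D\Phi(0)=I$ and
$G(\Phi(x))=|x'|^2+G_0(x'')$, where $G_0(x'')=O(|x''|^3)$. Substitute
$w=N\Phi(v/N)$ for $|v|\leq N^{1/10}$; the rest of the integral is negligible.
The term of order $N^{-1}$ is quadratic in $v$ in the expansion of $w$, and
linear in that of the Jacobian. So the main term of \eqref{dens} becomes
$\phi(v)\{1+\tilde P(v)/N+O(n^{-1}(1+|v|)^6)\}$ with $\tilde P$ odd. Let $q_0$
be the cubic Taylor term of $G_0$. Since $h$ is Lipschitz,
\[
\int h(g)\dd\mu_0=\E h\big(|Z'|^2+q_0(Z'')/N\big)
+N^{-1}\E\big[h(|Z'|^2)\tilde P(Z)\big]+O(n^{-1}).
\]
The second term vanishes. The variable $q_0(Z'')$ is symmetric and independent
of $Z'$, so it remains to bound $\E[h(Y_k+y)+h(Y_k-y)-2h(Y_k)]$. This is always
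$O(|y|^s)$. If $k\geq2$, the density of $Y_k$ has bounded variation on $\R$.
Then $y\mapsto\E h(Y_k+y)$ has a Lipschitz derivative, and the bound is
$O(y^2)$.
\end{proof}

\begin{theorem}\label{main}
Assume (A) and (B), and let $1\leq s\leq2$. There is a constant
$C=C(d,\beta,G,s)$ such that, for all $n\geq2$,
\[
d_s(g(W),Y_k)\leq
\begin{cases}
C\big(n^{-1}+n^{-(2s+k-1)/4}\big),&(k,s)\neq(3,1),\\
Cn^{-1}\sqrt{\log n},&(k,s)=(3,1).
\end{cases}
\]
\end{theorem}

\begin{proof}
Since $\E|g(W)|\lesssim1$, we may take $n$ large. Let $h$ be a test function
with $h(0)=0$, so that $|h(g(w))|\lesssim1+|w|^2$. By independence,
\[
\E|h(g(W))-h(g(\tilde W))|\lesssim
\sum_i\E\big[(1+|X_i|^2/n)\mathbf 1(|X_i|>N)\big]\lesssim n^{-1}.
\]
By Lemma \ref{low}, it remains to bound $\int h(g)\dd\nu$, where
$\nu=\mu-\mu_0$.

Take a smooth dyadic partition of unity $1=\sum_R\eta_R$, $R=1,2,4,\ldots$, with
$\eta_R\geq0$ supported where $|w|\leq2R$ and $1+|w|\asymp R$. Each moment of
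$|\nu|$ is $O(1)$, so the terms with $R>N^{1/10}$ have negligible sum. Fix
$R\leq N^{1/10}$. Let $h_R$ be $h$ multiplied by a smooth cutoff at scale $R^2$
that equals $1$ on $g(\mathrm{supp}\,\eta_R)$. Then
\begin{equation}\label{pars}
\int\eta_Rh(g)\dd\nu=\frac1{2\pi}\int\hat h_R(t)f_R(t)\dd t,\qquad
f_R(t)=\int\eta_Re^{\ii tg}\dd\nu.
\end{equation}
Plancherel's theorem, applied to $h_R$, $h_R'$ and $h_R'(\cdot+1/T)-h_R'$, gives
\begin{equation}\label{hhat}
\int(1+t^2)|\hat h_R(t)|^2\dd t\ll1,\qquad\|\hat h_R\|_T\ll T^{-s}\quad(T\geq1).
\end{equation}

The Fourier transform of $\nu$ is bounded and vanishes for $|\xi|\leq\delta N$.
If $|t|\leq cN/R$, then $|t\nabla g|\leq\delta N/2$ on the support of $\eta_R$.
Integration by parts then shows that the transform of $\eta_Re^{\ii tg}$ is
$O(R^d|\xi|^{-\ell})$ for $|\xi|\geq\delta N$ and every $\ell$. So this range of
$t$ contributes negligibly to \eqref{pars}.

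For the other frequencies we claim that, for each fixed integer $\ell\geq1$,
\begin{equation}\label{decay}
\|f_R\|_T\ll R^{-2\ell}\,\mathcal I(T)^{1/2}.
\end{equation}
Write $\eta_R(w)=R^{-2\ell}(1+|w|^2)^\ell\eta(w)$, so that $\eta$ is as in Lemma
\ref{ms}. Given a regular $V$, split the sum in \eqref{reg} into nearly equal
parts, $V=v+V_1+\cdots+V_{2\ell+1}$. Expand $(1+|V|^2)^\ell$ into monomials in
the coordinates of $v$ and the $V_i$. Each monomial omits some $V_i$, and $V$ is
regular given the others. Lemma \ref{ms} and Minkowski's inequality give
\[
\|\E\eta_R(V)e^{\ii tg(V)}\|_T\ll R^{-2\ell}(1+|v|)^{2\ell}\,\mathcal I(T)^{1/2}.
\]
Average this over the conditioning in Lemma \ref{mix} and, for $\mu_0$, also
over translations weighted by $|\kappa_N|$. The exceptional event adds
$O(T^{1/2}e^{-cn})$, which is smaller than the right-hand side of
\eqref{decay}. This proves the claim.

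By conjugate symmetry we need only consider $t>0$. Up to a negligible term,
\eqref{pars} is thus
\begin{equation}\label{sum}
\ll R^{-2\ell}\sum_T\|\hat h_R\|_T\,\mathcal I(T)^{1/2},
\end{equation}
where $T$ runs over $2^jcN/R$, $j\geq0$. By \eqref{hhat}, the terms with
$T\leq N$ add up to $\ll N^{-s-(k-1)/2}$. For $k\leq2$ the same holds for the
terms with $T>N$, because $s>3/4$. For $k\geq3$, the terms with $T>n$ add up to
$\ll n^{-s}$, and those with $N<T\leq n$ to
\[
\ll\sum_{N<T\leq n}T^{-s}(T/n)^{(k-1)/2}.
\]
This is $O(n^{-1})$ unless $(k,s)=(3,1)$. In that case, the Cauchy--Schwarz
inequality and the first bound in \eqref{hhat} give
$n^{-1}\sum_{N<T\leq n}T\|\hat h_R\|_T\ll n^{-1}\sqrt{\log n}$. Finally, choose
$\ell$ large in terms of $d$ and sum over $R$.
\end{proof}

\begin{remark}\label{l2}
Let $k=d=3$ and $G(x)=|x|^2$. As $g$ is even, Lemma \ref{low} follows directly
from \eqref{dens}. The proof for $s=1$ then uses only $|h(x)|\leq1+|x|$ and the
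first bound in \eqref{hhat}. Both hold whenever $h(0)=0$ and
$\|h'\|_{L^2}\leq1$. By duality, $D_n(x)=\Pp(|W|^2\leq x)-\Pp(Y_3\leq x)$
satisfies $\|D_n\|_{L^2}\lesssim n^{-1}\sqrt{\log n}$.
\end{remark}

\subsection{Removing the logarithm for three degrees of freedom}

Let $k=d=3$. The logarithm appears because every dyadic range between $N$ and
$n$ has the same weight in \eqref{sum}. If $G$ has a suitable cubic term, then
$A_x$ varies enough with $x$ that a given pair $(j,m)$ satisfies \eqref{body}
for only a few cubes. We now use this to make the weights summable.

Let $K(x)=\sum_ix_i\,\partial_i\nabla^2G(0)$. This matrix is symmetric, and
$K(x)y=K(y)x$. For a unit vector $\theta$, let $\cD(\theta)$ be the determinant
of the quadratic form $K(\theta)$ restricted to the plane $\theta^\perp$. Our
condition is
\begin{equation}\label{cubic}
\int_{S^2}|\cD(\theta)|^{-9/10}\dd\theta<\infty.
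\end{equation}

\begin{lemma}\label{gain}
If $k=d=3$ and \eqref{cubic} holds, then the function $f$ of Lemma \ref{ms}
satisfies $\|f\|_T^2\ll(T/n)^2(N/T)^{1/15}$ for $N\leq T\leq n$.
\end{lemma}

\begin{proof}
We keep the notation of that lemma. By \eqref{key}, it suffices to show that
$\cS\ll\rho^{-14/5}$. Note that
\[
J=\rho^{-2},\qquad1/L=a\rho^2,\qquad J/N=a\rho,\qquad a\rho/N\leq1/L,
\]
and that $A_x=2I+K(x)/N+O(R^2/n)$. Pairs with $m=0$ have $|j|\lesssim1$, and
contribute $\ll J$ to $\cS$.

Fix $(j,m)$ with $m\neq0$ that satisfies \eqref{body} for some $(x,\alpha)$.
Then $|m|\asymp a|j|\lesssim J$. Put
\[
y=\tilde Bj,\qquad z=B^{-\top}m,\qquad\theta=y/|y|,\qquad\tau=1/(\rho|m|),
\]
so that $\tau\gtrsim\rho$ and $\tau^2\gtrsim1/|m|$. From \eqref{body},
\begin{equation}\label{near}
|x\cdot\theta|\lesssim\tau,\qquad|\alpha A_xy-z|\lesssim1/L,\qquad
|2\alpha y-z|\ll a\rho.
\end{equation}
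The pair contributes $O(a|m|^{-1}v(j,m))$ to $\cS$, where $v(j,m)\ll1$ is
$\rho^3$ times the number of $x$ for which \eqref{body} holds with some
$\alpha$.

Suppose that $(x,\alpha)$ and $(\tilde x,\tilde\alpha)$ both satisfy
\eqref{near}. Then $|\alpha-\tilde\alpha||y|\ll a\rho$. Subtracting the middle
inequalities and expanding $A_x$ and $A_{\tilde x}$, we find
\[
\big|2(\alpha-\tilde\alpha)y+\alpha N^{-1}K(y)(x-\tilde x)\big|
\ll1/L+a\rho/N\leq2/L.
\]
Hence the projection of $K(\theta)(x-\tilde x)$ on $\theta^\perp$ has length
$\ll N/(La|y|)\asymp\tau$. Also $|(x-\tilde x)\cdot\theta|\lesssim\tau$. These
constraints persist when $x$ is moved by $O(\rho)$. A comparison of volumes
gives
\begin{equation}\label{vol}
v(j,m)\ll\tau\min\{1,\tau^2/|\cD(\theta)|\}
\ll\tau^{14/5}\big(\tau^2+|\cD(z/|z|)|\big)^{-9/10}.
\end{equation}
In the last step we used that $\cD$ is Lipschitz and that
$\big|\theta-z/|z|\big|\ll1/|m|\lesssim\tau^2$.

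By \eqref{near}, for given $m$ the vector $j$ lies in a tube of length
$O(|m|/a)$ and radius $\ll\rho$ that does not depend on $x$. By (F2), there are
$\ll\rho^{2/5}|m|/a$ choices of $j$, unless they are all multiples of a
primitive vector $j_0$ with $|j_0|<\rho^{-2/5}$. In the latter case $m$
contributes $\ll1/|j_0|$. For given $j_0$ there are $\ll J$ such $m$, because
$z$ is within distance $\ll1$ of the line $\R\tilde Bj_0$. Their total
contribution is
\[
\ll J\sum_{0<|j_0|<\rho^{-2/5}}|j_0|^{-1}\lesssim\rho^{-14/5}.
\]
By \eqref{vol}, the other $m$ contribute
\begin{align*}
&\ll\rho^{-12/5}\sum_{0<|m|\lesssim J}|m|^{-14/5}
\big(|m|^{-1}+|\cD(z/|z|)|\big)^{-9/10}\\
&\lesssim\rho^{-12/5}\int_{|z|\lesssim J}|z|^{-14/5}|\cD(z/|z|)|^{-9/10}\dd z
\lesssim\rho^{-12/5}J^{1/5}=\rho^{-14/5}.
\end{align*}
The sum was compared with the integral on disjoint balls of small fixed radius
about the points $B^{-\top}m$. On each of these, $\cD(z/|z|)$ varies by
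$O(1/|m|)$.
\end{proof}

\begin{theorem}\label{nolog}
Assume (A) and (B) with $k=d=3$, and suppose that \eqref{cubic} holds. Then
$d_1(g(W),Y_3)\leq C(\beta,G)\,n^{-1}$.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{main}, use Lemma \ref{gain} in place of Lemma
\ref{ms} for $N<T\leq n$. The corresponding terms of the sum in \eqref{sum} now
add up to $\ll n^{-1}\sum_{T>N}(N/T)^{1/30}\lesssim n^{-1}$.
\end{proof}

\subsection{Lower bounds for lattice summands}

In this subsection $k=d$, and the $X_i$ have a common law, on which constants
may depend. We assume that its support is finite, and that the differences of
the support points generate a lattice $\Gamma$, of determinant $|\Gamma|$. Let
$x_0$ be a support point. The local Edgeworth expansion
\cite[Theorem 22.1]{br} states that, uniformly in $w\in(nx_0+\Gamma)/N$,
\begin{equation}\label{llt}
\Pp(W=w)=|\Gamma|N^{-k}\big\{\phi(w)\big(1+P_1(w)/N+P_2(w)/n\big)+o(n^{-1})\big\},
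\end{equation}
where $P_1$ and $P_2$ are polynomials and $P_1$ is odd. If the third moments of
$X_1$ vanish, then $P_2$ involves only the fourth cumulants, and
\begin{equation}\label{p2}
P_2(0)=\tfrac18\big(\E|X_1|^4-k(k+2)\big).
\end{equation}

\begin{lemma}\label{lower}
If $P_2(0)\neq0$, then $d_s(g(W),Y_k)\gtrsim\Delta_n(k,s)$ for $1\leq s\leq2$
and all large $n$.
\end{lemma}

\begin{proof}
We use bounded test functions, so we may restrict to $|W|\leq cN$, where
$g(W)\geq|W|^2/2$. First fix $h\in C_c^\infty(\R)$. Insert \eqref{llt} in
$\E h(g(W))$, and replace the sum by an integral. By Poisson summation, the
error in this replacement is negligible. The substitution $w=N\Phi(v/N)$ of
Lemma \ref{low} gives
\[
n\big(\E h(g(W))-\E h(Y_k)\big)\to\E\big[h(|Z|^2)\tilde P_2(Z)\big]
\]
for a polynomial $\tilde P_2$ that does not depend on $h$. Since $\Phi(0)=0$ and
$D\Phi(0)=I$, we have $\tilde P_2(0)=P_2(0)$. So the limit is non-zero for a
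bump function $h$ supported close to $0$. This gives the lower bound $n^{-1}$,
which settles the case $k\geq3$.

For $k\leq2$ we also need the lower bound $N^{-s-(k-1)/2}$. By compactness, it
suffices to prove it along subsequences on which $nx_0$ converges modulo
$\Gamma$, say to $\theta$. Let
$\Gamma^*=\{m:m\cdot\gamma\in2\pi\Z\text{ for all }\gamma\in\Gamma\}$. There is
a $\tau>0$ with
\begin{equation}\label{shell}
\sum_{m\in\Gamma^*,\,|m|=\tau}e^{\ii m\cdot\theta}\neq0.
\end{equation}
Otherwise Poisson summation would give
$\sum_{\gamma\in\Gamma}e^{-u|\theta+\gamma|^2}=Cu^{-k/2}$ for all $u>0$, whereas
the left-hand side tends to $1$ or decays exponentially as $u\to\infty$.

For $\eta\in C_c^\infty(0,\infty)$ put
$h(x)=N^{-s}\eta(\sqrt x)e^{\ii\tau N\sqrt x}$, with $h(x)=0$ for $x\leq0$. Its
real and imaginary parts are bounded multiples of test functions for $d_s$, and
$\E h(Y_k)$ is negligible. Let $G_3$ be the cubic Taylor term of $G$. On compact
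sets not containing $0$, we have $\sqrt{g(w)}=|w|+G_3(w)/(2N|w|)+O(n^{-1})$. By
\eqref{llt} and Poisson summation,
\[
N^s\,\E h(g(W))=\sum_{m\in\Gamma^*}e^{\ii nm\cdot x_0}
\int b(w)e^{\ii N(\tau|w|-m\cdot w)}\dd w+O(N^{-1}),
\]
where $b(w)=\eta(|w|)\phi(w)e^{\ii\tau G_3(w)/(2|w|)}$. If $|m|\neq\tau$, the
gradient of $\tau|w|-m\cdot w$ has length $\gtrsim1+|m|$, so these terms have
negligible sum. If $|m|=\tau$, the integral is
\[
N^{-(k-1)/2}\Big(c_\tau\int_0^\infty b(um/\tau)u^{(k-1)/2}\dd u+o(1)\Big),
\]
with $c_\tau\neq0$ independent of $m$. For $k=1$, split the line at $0$. For
$k=2$, apply stationary phase in the polar angle. In both cases the direction
$-m$ carries a factor $e^{2\ii N\tau u}$, and is absorbed in the $o(1)$ term by
the Riemann--Lebesgue lemma. Thus $N^{s+(k-1)/2}\E h(g(W))$ converges to a
non-zero multiple of
\[
\int_0^\infty\eta(u)e^{-u^2/2}u^{(k-1)/2}
\sum_{|m|=\tau}e^{\ii m\cdot\theta+\ii\tau u^2G_3(m/\tau)/2}\dd u.
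\]
By \eqref{shell} the sum is non-zero for small $u$, so a suitable $\eta$ makes
the integral non-zero.
\end{proof}

\begin{lemma}\label{loglower}
Let $k=d=3$. Suppose that $|W|^2=\gamma Q(\xi_1+\cdots+\xi_n)/n$, where
$\gamma>0$ and $Q$ is a positive definite quadratic form with integer
coefficients. Suppose that the $\xi_i$ are i.i.d., bounded, mean zero vectors in
$\Z^3$, and that the differences of their support points generate $b\Z^3$ for an
integer $b\geq1$. Then $d_1(|W|^2,Y_3)\gtrsim n^{-1}\sqrt{\log n}$ for all large
$n$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of integers $q\leq n^{1/10}$ that are coprime to
$2b\det\nabla^2Q$ and have the form $q=pu$, with $p$ prime and $p>3u^3$. Taking
$u\leq n^{1/100}$ and $n^{1/20}<p\leq n^{1/12}$, and using Mertens' formula
$\sum_{p\leq x}1/p=\log\log x+C+o(1)$, we see that
$\sum_{q\in\mathcal Q}1/q\asymp\log n$. We claim that
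\begin{equation}\label{energy}
\sum_{\substack{q_1,\ldots,q_4\in\mathcal Q\\1/q_1+1/q_2=1/q_3+1/q_4}}
(q_1q_2q_3q_4)^{-1/2}\lesssim(\log n)^2.
\end{equation}
Write $q_i=p_iu_i$, let $p$ be the largest $p_i$, and let $I=\{i:p_i=p\}$. The
terms with $|I|=4$ add up to at most
$\sum_pp^{-2}(\sum_{u<p^{1/3}}u^{-1/2})^4\lesssim1$. Let $|I|\leq3$. No $q_i$
with $i\notin I$ is divisible by $p$. So the equation forces $p$ to divide
$\prod_{i\in I}u_i\cdot\sum_{i\in I}\pm1/u_i$, where the signs record the sides
of the equation. This integer has modulus at most $3\max u_i^2<p$, and hence
vanishes. Thus the terms in $I$ cancel, as do those outside $I$. This is
possible only if $|I|=2$ and $\{q_1,q_2\}=\{q_3,q_4\}$, and \eqref{energy}
follows.

Put $S=|W|^2$, $\Xi=\sum_i\xi_i$ and $t_q=2\pi n/(\gamma q)$. Fix a non-zero
smooth $\eta\geq0$ supported in $[1,2]$. For $q\in\mathcal Q$, expand
$e^{\ii t_qS}=e^{2\pi\ii Q(\Xi)/q}$ in the characters $e^{2\pi\ii l\cdot\Xi/q}$,
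$l\in(\Z/q\Z)^3$. The coefficients have modulus at most $1$. The constant one is
the Gauss sum $c_q=q^{-3}\sum_{y\bmod q}e^{2\pi\ii Q(y)/q}$, and
$|c_q|^2=q^{-3}$ because $\nabla^2Q$ is invertible modulo $q$.

The characteristic function of $\xi_1$ is bounded in modulus by
$\exp(-c\dist(\cdot,2\pi b^{-1}\Z^3)^2)$. For $l\neq0$, the point $2\pi l/q$ is
at distance at least $2\pi/(bq)$ from that lattice. Since $\eta(S)$ is a fixed
smooth compactly supported function of $\Xi/N$, Fourier inversion shows that
$\E\eta(S)e^{2\pi\ii l\cdot\Xi/q}$ is negligible, uniformly in $q$ and $l\neq0$.
So $\E\eta(S)e^{\ii t_qS}-c_q\E\eta(S)$ is negligible, as is
$\E\eta(Y_3)e^{\ii t_qY_3}$. Define
\[
h(x)=\eta(x)\sum_{q\in\mathcal Q}q\,\overline{c_q}\,t_q^{-1}e^{\ii t_qx}.
\]
Then $|\E h(S)-\E h(Y_3)|\asymp n^{-1}\sum_{q\in\mathcal Q}1/q\asymp n^{-1}\log n$.

Now $h'(x)=\ii\eta(x)\sum_qq\overline{c_q}e^{\ii t_qx}+O(1)$ on $[1,2]$, and
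$|qc_q|=q^{-1/2}$. A non-zero number $t_{q_1}+t_{q_2}-t_{q_3}-t_{q_4}$ has
modulus $\gtrsim n^{3/5}$. Expanding the fourth power and using \eqref{energy},
we get $\|h'\|_{L^4}\lesssim\sqrt{\log n}$. By H\"older's inequality and Remark
\ref{l2},
\[
\frac{\log n}n\lesssim\Big|\int h'D_n\Big|
\leq\|h'\|_{L^4}\|D_n\|_{L^2}^{1/2}\|D_n\|_{L^1}^{1/2}
\lesssim\frac{(\log n)^{3/4}}{n^{1/2}}\|D_n\|_{L^1}^{1/2}.
\]
As $d_1(S,Y_3)=\|D_n\|_{L^1}$, the lemma follows.
\end{proof}

\section{Application to the Friedman, Pearson and power divergence statistics}

In this section $r\geq2$ and $s\in[1,2]$ are fixed, and $n\to\infty$. Implied
constants may depend on $r$, $s$, $\lambda$ and $p_1,\ldots,p_r$. We apply
Section 2 with $k=d=r-1$, identifying a hyperplane of $\R^r$ isometrically with
$\R^{r-1}$.

\subsection{Friedman's statistic}

\begin{theorem}\label{fried}
If $(r,s)\neq(4,1)$, then $d_s(F_r,Y_{r-1})\asymp n^{-1}+n^{-(2s+r-2)/4}$. In
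the remaining case, $d_1(F_4,Y_3)\asymp n^{-1}\sqrt{\log n}$.
\end{theorem}

\begin{remark}
The rate $n^{-1}$ therefore holds precisely when $s=2$ for $r=2$, when
$s\geq3/2$ for $r=3$, when $s>1$ for $r=4$, and when $s\geq1$ for $r\geq5$. It
fails for every $r$ on the H\"older class of any exponent $s<1$. Indeed, $F_r$
takes its values in $\mathcal L=3(nr(r+1))^{-1}\Z$, and
$h(x)=\dist(x,\mathcal L)^s$ gives an error of order $n^{-s}$. The theorem also
shows that none of the rates in Theorem \ref{main} can be improved.
\end{remark}

\begin{proof}[Proof of Theorem \ref{fried}]
Let $X_{ij}=\sqrt{12/(r(r+1))}\,(\pi_i(j)-(r+1)/2)$, so that $F_r=|W|^2$. The
vector $X_i$ lies in the hyperplane $\sum_jx_j=0$, is exchangeable, and has
$|X_i|^2=r-1$. Its covariance is therefore the identity on this hyperplane, and
Theorem \ref{main} gives the upper bounds.

Interchanging consecutive ranks shows that the differences of the rank vectors
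generate all integer vectors with sum zero. The law of $X_1$ is symmetric, so
\eqref{p2} gives $P_2(0)=-(r-1)/4\neq0$, and Lemma \ref{lower} applies. For
$r=4$, apply Lemma \ref{loglower} with $\xi_i=(2\pi_i(j)-5)_{j\leq3}$, $b=2$,
$\gamma=3/20$ and $Q(y)=|y|^2+(y_1+y_2+y_3)^2$.
\end{proof}

\subsection{Pearson's statistic}

Let $I_{ij}$ indicate that trial $i$ falls in cell $j$, and put
$X_{ij}=(I_{ij}-p_j)/\sqrt{p_j}$. The vector $X_i$ has identity covariance on
the hyperplane $\mathcal E=\{x:\sum_j\sqrt{p_j}\,x_j=0\}$ in which it lies, and
$T_1=|W|^2$. Stirling's formula, applied to the multinomial probabilities, shows
that in \eqref{llt}
\begin{equation}\label{stirling}
P_2(0)=\frac1{12}\Big(1-\sum_{j=1}^r\frac1{p_j}\Big)<0.
\end{equation}

\begin{theorem}\label{pearson}
If $(r,s)\neq(4,1)$, then $d_s(T_1,Y_{r-1})\asymp n^{-1}+n^{-(2s+r-2)/4}$. If
$r=4$, then $n^{-1}\lesssim d_1(T_1,Y_3)\lesssim n^{-1}\sqrt{\log n}$, and the
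upper bound is the exact order when all the $p_j$ are rational.
\end{theorem}

\begin{proof}
All but the last assertion follow from Theorem \ref{main}, Lemma \ref{lower} and
\eqref{stirling}. If the $p_j$ have common denominator $b$, put
$\xi_i=(b(I_{ij}-p_j))_{j\leq3}$. The differences of the support points generate
$b\Z^3$, and $nT_1$ is a positive definite quadratic form in $\sum_i\xi_i$ with
rational coefficients. So Lemma \ref{loglower} applies.
\end{proof}

\subsection{The power divergence family}

For the other members of the family there is no exceptional case.

\begin{theorem}\label{pd}
For every real $\lambda\neq1$, every $r\geq2$ and every $s\in[1,2]$,
\[
d_s(T_\lambda,Y_{r-1})\asymp n^{-1}+n^{-(2s+r-2)/4}.
\]
In particular, the Wasserstein distance has exact order $n^{-1}$ if and only if
$r\geq4$.
\end{theorem}

\begin{proof}
Let $W$ be as in Section 3.2. Define $\psi$ on $(0,\infty)$ by
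$\psi''(u)=u^{\lambda-1}$ and $\psi(1)=\psi'(1)=0$. For $x$ in a small ball about
the origin of $\mathcal E$, put
\[
G(x)=2\sum_{j=1}^rp_j\,\psi\big(1+x_j/\sqrt{p_j}\big),
\]
and put $G(x)=0$ elsewhere. Then (B) holds, and $T_\lambda=g(W)$ whenever $W/N$
is in this ball. By Hoeffding's inequality, this fails with probability
$O(e^{-cn})$. Both $T_\lambda$ and $g(W)$ are bounded by a power of $n$, so
$\E|T_\lambda-g(W)|$ is negligible. The lower bound now follows from Lemma
\ref{lower} and \eqref{stirling}. The upper bound follows from Theorem
\ref{main}, unless $(r,s)=(4,1)$.

Let $r=4$. By Theorem \ref{nolog}, it is enough to check \eqref{cubic}. For a
unit vector $\theta\in\mathcal E$, the form $K(\theta)$ is the restriction to
$\mathcal E$ of $2(\lambda-1)\Theta$, where
$\Theta=\mathrm{diag}(\theta_j/\sqrt{p_j})$. Let $v=(\sqrt{p_j})_{j\leq4}$, so
that $v$ and $\theta$ are orthonormal, and suppose that no $\theta_j$ vanishes.
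By Jacobi's identity for complementary minors, the determinant of $\Theta$
restricted to $\{v,\theta\}^\perp$ is
\[
\det\Theta\cdot\det\begin{pmatrix}
v^\top\Theta^{-1}v&v^\top\Theta^{-1}\theta\\
v^\top\Theta^{-1}\theta&\theta^\top\Theta^{-1}\theta
\end{pmatrix}=-\det\Theta,
\]
because $v^\top\Theta^{-1}\theta=\sum_jp_j=1$ and
$\theta^\top\Theta^{-1}\theta=v\cdot\theta=0$. By continuity, for all $\theta$,
\[
\cD(\theta)=-4(\lambda-1)^2\,
\frac{\theta_1\theta_2\theta_3\theta_4}{\sqrt{p_1p_2p_3p_4}}.
\]
Any three of the four coordinates are linearly independent on $\mathcal E$. So
at most two of them vanish at any point of the unit sphere, and those that do
can be taken as local coordinates there. Since $9/10<1$, condition \eqref{cubic}
holds.
\end{proof}

\begin{remark}
Theorems \ref{pearson} and \ref{pd} with $s=2$ give the rate $n^{-1}$ conjectured
in \cite{gr16} for every real $\lambda$, under our convention on empty cells. For
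$\lambda>-1$ and five derivatives, this rate is due to \cite{g22}. The only case
in which we have not found the exact order is the Wasserstein distance for
Pearson's statistic with four cells whose probabilities are not all rational.
There our bounds differ by a factor of $\sqrt{\log n}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{as} Assylbekov, Z. Convergence rate of multinomial goodness-of-fit
statistics to chi-square distribution. \emph{Hiroshima Math. J.} \textbf{40}
(2010), pp. 115--131.

\bibitem{azu} Asylbekov, Zh. A., Zubov, V. N. and Ulyanov, V. V. On
approximating some statistics of goodness-of-fit tests in the case of
three-dimensional discrete data. \emph{Sibirsk. Mat. Zh.} \textbf{52} (2011),
pp. 728--744.

\bibitem{bg} Bentkus, V. and G\"otze, F. Uniform rates of convergence in the CLT
for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related
Fields} \textbf{109} (1997), pp. 367--416.

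\bibitem{br} Bhattacharya, R. N. and Ranga Rao, R. \emph{Normal Approximation
and Asymptotic Expansions.} Wiley, 1976.

\bibitem{blich} Blichfeldt, H. F. Notes on geometry of numbers. \emph{Bull.
Amer. Math. Soc.} \textbf{27} (1921), pp. 150--153.

\bibitem{bi} Bombieri, E. and Iwaniec, H. On the order of $\zeta(1/2+it)$.
\emph{Ann. Scuola Norm. Sup. Pisa} \textbf{13} (1986), pp. 449--472.

\bibitem{cr} Cressie, N. and Read, T. R. C. Multinomial goodness-of-fit tests.
\emph{J. Roy. Statist. Soc. B} \textbf{46} (1984), pp. 440--464.

\bibitem{friedman} Friedman, M. The use of ranks to avoid the assumption of
normality implicit in the analysis of variance. \emph{J. Amer. Statist. Assoc.}
\textbf{32} (1937), pp. 675--701.

\bibitem{g22} Gaunt, R. E. Bounds for the chi-square approximation of the power
divergence family of statistics. \emph{J. Appl. Probab.} \textbf{59} (2022);
arXiv:2107.00535.

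\bibitem{gpr} Gaunt, R. E., Pickett, A. and Reinert, G. Chi-square approximation
by Stein's method with application to Pearson's statistic. \emph{Ann. Appl.
Probab.} \textbf{27} (2017), pp. 720--756.

\bibitem{gr16} Gaunt, R. E. and Reinert, G. The rate of convergence of some
asymptotically chi-square distributed statistics by Stein's method.
arXiv:1603.01889, 2016.

\bibitem{gr23} Gaunt, R. E. and Reinert, G. Bounds for the chi-square
approximation of Friedman's statistic by Stein's method. \emph{Bernoulli}
\textbf{29} (2023); arXiv:2111.00949.

\bibitem{gs1} Gaunt, R. E. and Sutcliffe, H. Improved bounds in Stein's method
for functions of multivariate normal random vectors. arXiv:2209.09495, 2022.

\bibitem{gs2} Gaunt, R. E. and Sutcliffe, H. Bounds for distributional
approximation in the multivariate delta method by Stein's method.
arXiv:2305.06234, 2023.

\bibitem{g79} G\"otze, F. Asymptotic expansions for bivariate von Mises
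functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} (1979), pp. 333--355.

\bibitem{gh} G\"otze, F. and Hipp, C. Asymptotic expansions in the central limit
theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{42}
(1978), pp. 67--87.

\bibitem{gu} G\"otze, F. and Ulyanov, V. V. Asymptotic distribution of
$\chi^2$-type statistics. Preprint 03-033, Universit\"at Bielefeld, 2003.

\bibitem{gz} G\"otze, F. and Zaitsev, A. Yu. Explicit rates of approximation in
the CLT for quadratic forms. \emph{Ann. Probab.} \textbf{42} (2014),
pp. 354--397.

\bibitem{hardy} Hardy, G. H. On the expression of a number as the sum of two
squares. \emph{Quart. J. Math.} \textbf{46} (1915), pp. 263--283.

\bibitem{horm} H\"ormander, L. \emph{The Analysis of Linear Partial Differential
Operators III.} Springer, 1985.

\bibitem{iss} Iosevich, A., Sawyer, E. and Seeger, A. Mean square discrepancy
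bounds for the number of lattice points in large convex bodies. \emph{J. Anal.
Math.} \textbf{87} (2002), pp. 209--230.

\bibitem{jarnik} Jarn\'ik, V. \"Uber die Mittelwerts\"atze der Gitterpunktlehre
V. \emph{\v{C}asopis P\v{e}st. Mat. Fys.} \textbf{69} (1940), pp. 148--174.

\bibitem{pu} Puchkin, N. and Ulyanov, V. Inference via randomized test
statistics. arXiv:2112.06583, 2021.

\end{thebibliography}
\end{document}
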